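\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,bm,algorithm,algorithmic,float}
\newcommand{\TV}{{\rm TV}}
\newcommand{\poly}{{\rm poly}}

\title{A partition-and-linearize method and complexity lower bounds for nonnegative total variation myopic deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In myopic deconvolution of adaptive optics retinal images, the point spread function (PSF) is an unknown convex combination of $p$ known PSFs. The weights and a nonnegative image are estimated by minimizing $\mu/2$ times the squared residual plus the total variation. We study the cost of solving this nonconvex problem globally, for fixed $p$, periodic boundary conditions, data bounded by one and $\mu\ge1$. First, we give a method that comes within a factor $1+\epsilon$ of the global minimum, for arbitrary PSFs, in time $\mu^{(p-1)/4}$ times a polynomial in the input length and $1/\epsilon$. Second, for every $p\ge2$ we construct fixed PSFs for which the exponent $(p-1)/4$ cannot be lowered unless the Strong Exponential Time Hypothesis fails. When $\mu$ may be exponentially large, approximation within any constant factor is NP-hard, already for two fixed $19\times19$ PSFs and thus one unknown blur parameter. Third, the power of $\mu$ disappears if the image may be negative, or if the inverses of all the blurring matrices are polynomially bounded in norm.
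\end{abstract}

\section{Introduction}
Deblurring recovers an image $\bm x$ from data $\bm d=A\bm x+\bm e$, where $A$ is convolution with a point spread function (PSF) and $\bm e$ is noise. When the PSF is known up to a few parameters, the problem is called \emph{myopic}. An example is adaptive optics (AO) flood imaging of the retina, for which Blanco and Mugnier \cite{BM} model the PSF as a convex combination of $p$ known PSFs, one for each depth. Chen, Herring, Nagy, Xi and Yu \cite{Chen} combine this model with total variation (TV) regularization \cite{ROF} and a sign constraint on the $n\times n$ image:
\begin{equation}\label{eq:model}
\Phi^*=\min_{\bm x\ge0,\ \bm w\in\Delta}\Phi(\bm x,\bm w),\qquad
\Phi(\bm x,\bm w)=\frac\mu2\|A(\bm w)\bm x-\bm d\|^2+\TV(\bm x).
\end{equation}
Here $A(\bm w)=\sum_{j=1}^pw_jA_j$ and $\Delta=\{\bm w\ge0:\sum_jw_j=1\}$. They apply the alternating direction method of multipliers, with the Linearize And Project (LAP) method \cite{HNR} as inner solver. Their analysis concerns convergence to stationary points and the cost of one iteration.

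Part of the appeal of a myopic model is the expectation that a few unknown parameters add little difficulty. For fixed $\bm w$, problem \eqref{eq:model} is convex, and for $p=2$ only one scalar remains. Existing theory does not say what this scalar costs. The analysis of variable projection \cite{GP}, including recent estimates of basins of attraction \cite{MFP}, is local. Recovery guarantees for a PSF in a known subspace use further structure, such as a random subspace for the signal \cite{ARR} or isolated point sources \cite{DW}. Other work finds cases in which the global minimizer is the least blurred PSF available \cite{BM,Levin,PF,CEJ}. We know of no earlier worst-case complexity result for \eqref{eq:model}.

The closest results come from global optimization. Quadratic programming with one negative eigenvalue is NP-hard \cite{PV}, and so is minimizing a product of two linear functions over a polytope \cite{Matsui}. Such low-rank problems can be approximated by subdividing the few nonconvex directions \cite{Vavasis,MS}. The hardness proofs, however, take a general polytope as input. In \eqref{eq:model} the only constraint on the image is $\bm x\ge0$, and the operator is translation invariant. In our lower bounds the PSFs are fixed as well, so the whole instance must be written into the observed image.

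We assume periodic boundary conditions, fix $p\ge2$, and normalize so that $\|\bm d\|_\infty\le1$ and $\mu\ge1$. With $L$ the bit length of the input, our results are as follows.
\begin{itemize}
\item We give a method, Partition And Linearize (PAL), that finds a feasible point with $\Phi\le(1+\epsilon)\Phi^*$ in time $\mu^{(p-1)/4}\poly(L,1/\epsilon)$, for arbitrary PSFs (Theorem~\ref{thm:upper}). It applies the linearization of LAP once on each cell of a partition of $\Delta$. The linearization halves the exponent: a data-independent list of frozen weights can require order $\mu^{(p-1)/2}$ entries (Proposition~\ref{prop:frozen}).
\item We construct $p$ fixed PSFs for which the exponent $(p-1)/4$ is optimal under the Strong Exponential Time Hypothesis (SETH). For these PSFs, approximating \eqref{eq:model} is NP-hard when $\mu$ may be exponentially large. It is even NP-hard to decide whether some nonnegative image fits the data exactly. Unconditionally, there can be $\mu^{(p-1)/4}$ local minimizers, up to logarithmic factors (Theorem~\ref{thm:lower}). All of this includes $p=2$.
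\item We show that the hardness needs both the sign constraint and ill-conditioning. Without the sign constraint the time is $\poly(L,1/\epsilon)$. With it, the time is $\poly(L,\kappa,1/\epsilon)$ if $\|A(\bm w)^{-1}\|\le\kappa$ on $\Delta$ (Theorem~\ref{thm:easy}).
\end{itemize}

Several ingredients are borrowed. Geometrically spaced partitions are standard in approximation schemes \cite{MS}. The plan of forcing a polytope to touch a parabola follows \cite{PV,Matsui}, and the folding that describes the polytope comes from \cite{BN,Yarotsky,BHH}. Kernels that annihilate ridge functions are the ghosts of tomography \cite{Katz}. Our embedding of linear systems is in the spirit of the universality theorem for transportation polytopes \cite{DLO}.

Section 2 specifies the model and gives basic estimates. Section 3 presents the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

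\section{Myopic deconvolution problem}
\subsection{Model and notations}
Images are real functions on $\mathbb Z_n^2$, $n\ge2$. A PSF $\bm h_j$ is nonnegative with sum one, and $A_j$ is circular convolution with $\bm h_j$. The operator $D$ takes periodic forward differences in both directions, and $\TV(\bm x)=\sum_i\|(D\bm x)_i\|$ is the isotropic TV. Unmarked norms are Euclidean or spectral. We write $\hat{\bm x}$ for the unitary Fourier transform of an image, and call the eigenvalues of a convolution its \emph{symbol}.

The mean of $\bm x$ is $\bar x$, and $\bm x^\circ=\bm x-\bar x\bm 1$. The nonzero singular values of $D$ lie between $2\sin(\pi/n)\ge4/n$ and $\sqrt8$. Hence
\begin{equation}\label{eq:poincare}
\tfrac4n\|\bm x^\circ\|\le\|D\bm x\|\le\TV(\bm x)\le n\|D\bm x\|\le3n\|\bm x^\circ\|.
\end{equation}
Replacing $(\bm x,\bm d,\mu)$ by $(\bm x/t,\bm d/t,t\mu)$ divides $\Phi$ by $t$. So our normalization loses no generality, and for unnormalized data $\mu$ should be read as $\max\{1,\mu\|\bm d\|_\infty\}$.

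Inputs are rational, with total length $L\ge n^2+\log_2\mu$, and time is counted in bit operations. Implied constants, and the degrees of the polynomials denoted by $\poly$, depend only on $p$. An algorithm \emph{approximates within a factor $G$} if it returns a feasible point with $\Phi\le G\Phi^*$.

We solve convex subproblems by the ellipsoid method \cite{GLS}. It minimizes a convex function, whose values can be approximated in polynomial time, over a full-dimensional rational polytope. For additive error $\eta$, its time is polynomial in the encoding length and $\log(1/\eta)$.

\subsection{Basic estimates}
\begin{lemma}\label{lem:basic}
Consider \eqref{eq:model}, with or without the sign constraint, and with $\Delta$ possibly replaced by a nonempty closed subset. A minimizer exists, and every minimizer satisfies $\|\bm x\|_\infty\le R:=\mu n^3$. If $\|\bm d^\circ\|\le4/(\mu n)$, a constant image is optimal for every $\bm w$. Otherwise
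\begin{equation}\label{eq:low}
\Phi^*\ge\frac{\|\bm d^\circ\|}{2n}\ge\frac2{\mu n^2}.
\end{equation}
\end{lemma}
\begin{proof}
Since $A(\bm w)$ preserves constants and means,
\[
\Phi(\bm x,\bm w)=\frac{\mu n^2}2(\bar x-\bar d)^2+\frac\mu2\|A(\bm w)\bm x^\circ-\bm d^\circ\|^2+\TV(\bm x).
\]
If $\Phi(\bm x,\bm w)\le\Phi(\bm0,\bm w)\le\mu n^2/2$, then $|\bar x|\le2$ and $\|\bm x^\circ\|\le\mu n^3/8$. This gives existence and the bound $R$.

As $\|A(\bm w)\|\le1$, the last two terms sum to at least $\frac\mu2\|\bm d^\circ\|^2+(4/n-\mu\|\bm d^\circ\|)\|\bm x^\circ\|$. This proves the claim about constant images. Finally, $\|\bm d^\circ\|\le\|A(\bm w)\bm x-\bm d\|+\|\bm x^\circ\|$. One of these two terms is at least $\|\bm d^\circ\|/2$, so $\Phi\ge\min\{\mu\|\bm d^\circ\|^2/8,\ 2\|\bm d^\circ\|/n\}$. This implies \eqref{eq:low}.
\end{proof}

In the constant case the algorithms below return $\max\{\bar d,0\}\bm1$, or $\bar d\bm1$ if there is no sign constraint. We may therefore assume \eqref{eq:low}. Since $\|\bm d^\circ\|\le n$, it gives
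\begin{equation}\label{eq:scale}
\sqrt{\mu/2}\,\|\bm d^\circ\|\le n\sqrt{\mu\Phi^*},\qquad
\sqrt{\mu/2}\,\|\bm x\|\le\tfrac12\mu^2n^5\sqrt{\Phi^*}\quad\text{if }\|\bm x\|_\infty\le R.
\end{equation}

\section{Optimization schemes}
Freezing the weights on a cell of size $\theta$ changes the residual by order $\theta$, which calls for $\theta\approx\mu^{-1/2}$. A second-order error would allow $\theta\approx\mu^{-1/4}$. The obstacle is that the linearization error is a product of the change in $\bm w$ and the change in $\bm x$, and the latter need not be small. We choose the cells and the linearization point so that the residual itself controls this product.

\subsection{Partition of the weights}
Let $\theta\le1/4$ be a power of two, and let $\tau$ be the largest power of two with
\begin{equation}\label{eq:tau}
\tau\le\theta/(4\mu^2n^5).
\end{equation}
The \emph{thresholds} are the numbers $\pm2^k\tau(1+l\theta)$, with integers $k\ge0$ and $0\le l<1/\theta$. For $H\ge1$, the interval $[-H,H]$ contains $O(\theta^{-1}\log(H/\tau))$ of them. If no threshold lies strictly between $u$ and $u'$, then
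\begin{equation}\label{eq:float}
|u-u'|\le\theta|u'|+2\tau.
\end{equation}

Round the symbol of each $A_j$ to Gaussian rationals with error at most $\tau$, keeping conjugate symmetry and the value $1$ at frequency $0$. Let $\tilde A(\bm w)$ be the resulting operator and $\ell_\xi(\bm w)$ its symbol at frequency $\xi$. Both are linear in $\bm w$, and $\|\tilde A(\bm w)-A(\bm w)\|\le\tau$ on $\Delta$.

Consider those functions ${\rm Re}\,\ell_\xi$ and ${\rm Im}\,\ell_\xi$ that are not constant on $\Delta$. The hyperplanes on which one of them equals a threshold cut $\Delta$ into closed polytopes of dimension $p-1$, which we call \emph{cells}. An arrangement of $M$ hyperplanes in that dimension has $O(M^{p-1})$ regions. So the number of cells is
\begin{equation}\label{eq:count}
O\Big(\big[n^2\theta^{-1}\log(1/\tau)\big]^{p-1}\Big).
\end{equation}
Each cell is described by $O(n^2)$ inequalities. The cells can be listed in polynomial time per cell by a depth-first search: at each level, find the range of the next function by linear programming, and split that range at the thresholds.

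In each cell $C$ choose a vertex $\bm w^C$. Call $\xi$ \emph{visible} if $|\ell_\xi(\bm w^C)|\ge3\tau/\theta$. For $\bm w\in C$, \eqref{eq:float} gives $|\ell_\xi(\bm w)-\ell_\xi(\bm w^C)|\le\theta|\ell_\xi(\bm w^C)|+3\tau$. Therefore
\begin{equation}\label{eq:visible}
\begin{aligned}
&\ell_\xi(\bm w)=(1+\zeta_\xi)\ell_\xi(\bm w^C),\quad|\zeta_\xi|\le2\theta,&&\text{if $\xi$ is visible},\\
&|\ell_\xi(\bm w)-\ell_\xi(\bm w^C)|\le6\tau&&\text{otherwise}.
\end{aligned}
\end{equation}
The zero frequency is visible, and $\zeta_0=0$.

\subsection{Linearization}
Let $\bm x^C$ be the truncated inverse filter applied to the data: $\hat x^C(\xi)=\hat d(\xi)/\ell_\xi(\bm w^C)$ at visible frequencies, and $\hat x^C(\xi)=0$ elsewhere. This image need not be nonnegative or close to a minimizer. Linearizing the residual at $(\bm x^C,\bm w^C)$, as in the first step of LAP, gives
\[
\bm r_C(\bm x,\bm w)=\tilde A(\bm w^C)\bm x+\tilde A(\bm w-\bm w^C)\bm x^C-\bm d,\qquad
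\Psi_C=\frac\mu2\|\bm r_C\|^2+\TV(\bm x).
\]
The function $\Psi_C$ is jointly convex in $(\bm x,\bm w)$.

\subsection{PAL method}
Algorithm~\ref{alg} minimizes $\Psi_C$ once on each cell.

\begin{algorithm}[H]
\caption{PAL method for \eqref{eq:model}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\bm h_1,\dots,\bm h_p$, $\bm d$, $\mu$ and $0<\epsilon\le1$. Set $\eta=\epsilon/32$.
\STATE \textbf{Step 1} If $\|\bm d^\circ\|\le4/(\mu n)$, return $\max\{\bar d,0\}\bm1$ and any $\bm w\in\Delta$.
\STATE \textbf{Step 2} Let $\theta$ be the largest power of two with $2\theta\le\eta$ and $8\theta^2n\sqrt\mu\le\eta$. List the cells.
\STATE \textbf{Step 3} For each cell $C$, minimize $\Psi_C$ over $[0,R]^{n^2}\times C$ to additive error $\eta^2/(\mu n^2)$.
\STATE \textbf{Step 4} Evaluate $\Phi$ at the computed points to additive error $\eta/(\mu n^2)$, and return the best one.
\end{algorithmic}
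\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $p\ge2$. For arbitrary PSFs, $\|\bm d\|_\infty\le1$ and $\mu\ge1$, Algorithm~\ref{alg} approximates the periodic problem \eqref{eq:model} within a factor $1+\epsilon$. It solves
\[
O\Big(\big[n^2\big(\epsilon^{-1}+\epsilon^{-1/2}n^{1/2}\mu^{1/4}\big)\log(\mu n/\epsilon)\big]^{p-1}\Big)
\]
convex subproblems and runs in time $\mu^{(p-1)/4}\poly(L,1/\epsilon)$.
\end{theorem}

The proof rests on the following estimate, in which the distance from $\bm x$ to $\bm x^C$ does not appear.

\begin{lemma}\label{lem:lin}
If $\bm w\in C$ and $\|\bm x\|_\infty\le R$, then
\[
\big|\sqrt{\Phi(\bm x,\bm w)}-\sqrt{\Psi_C(\bm x,\bm w)}\big|\le2\theta\sqrt{\Psi_C(\bm x,\bm w)}+\big(\theta+4\theta^2n\sqrt\mu\big)\sqrt{\Phi^*}.
\]
\end{lemma}
\begin{proof}
Fix a visible frequency, and write $\ell=\ell_\xi(\bm w^C)$ and $\zeta=\zeta_\xi$. The Fourier coefficient of $\bm r_C$ is $\hat r=\ell\hat x-(1-\zeta)\hat d$. That of $\tilde A(\bm w)\bm x-\bm d$ is
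\[
(1+\zeta)\ell\hat x-\hat d=\hat r+\zeta\hat r-\zeta^2\hat d.
\]
At any other frequency the two coefficients differ by at most $6\tau|\hat x|$. Using $\zeta_0=0$ and adding the rounding error, we obtain
\[
\|A(\bm w)\bm x-\bm d-\bm r_C\|\le2\theta\|\bm r_C\|+4\theta^2\|\bm d^\circ\|+7\tau\|\bm x\|.
\]
By the triangle inequality, $|\sqrt\Phi-\sqrt{\Psi_C}|$ is at most $\sqrt{\mu/2}$ times the left-hand side. Now apply \eqref{eq:scale} and \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Step 2 and Lemma~\ref{lem:lin}, we have $|\sqrt\Phi-\sqrt{\Psi_C}|\le\eta(\sqrt{\Psi_C}+\sqrt{\Phi^*})$ on $[0,R]^{n^2}\times C$. Take a cell that contains the weights of a global minimizer. At that minimizer, $\sqrt{\Psi_C}\le\frac{1+\eta}{1-\eta}\sqrt{\Phi^*}$. By \eqref{eq:low}, the point computed for this cell has $\sqrt{\Psi_C}\le(1+4\eta)\sqrt{\Phi^*}$. It therefore has $\sqrt\Phi\le(1+7\eta)\sqrt{\Phi^*}$, and so $\Phi\le(1+16\eta)\Phi^*$. Step 4 loses at most $\eta\Phi^*$.

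The number of subproblems follows from \eqref{eq:count}. Each has encoding length polynomial in $L$ and $\log(1/\epsilon)$.
\end{proof}

\subsection{Two tractable cases}
\begin{theorem}\label{thm:easy}
Fix $p\ge2$, and let $\|\bm d\|_\infty\le1$, $\mu\ge1$ and $0<\epsilon\le1$.

{\rm(i)} Without the constraint $\bm x\ge0$, the periodic problem \eqref{eq:model} can be approximated within a factor $1+\epsilon$ in time $\poly(L,1/\epsilon)$, for arbitrary PSFs.

{\rm(ii)} With the constraint, it can be approximated within $1+\epsilon$ in time $\poly(L,\kappa,1/\epsilon)$, given a number $\kappa$ such that $\|A(\bm w)^{-1}\|\le\kappa$ for all $\bm w\in\Delta$.
\end{theorem}
\begin{proof}
In each case we compute a polynomially long list of weights, such that $\min_{\bm x}\Phi(\bm x,\bm w')\le(1+\epsilon/2)\Phi^*$ for some $\bm w'$ in the list. By Lemma~\ref{lem:basic}, it then suffices to solve one convex problem on a box for each entry. Let $(\bm x,\bm w)$ be a global minimizer.

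(i) The list consists of the points $\bm w^C$. Suppose $\bm w\in C$, and form $\bm x'$ by multiplying each visible Fourier coefficient of $\bm x$ by $1+\zeta_\xi$. By \eqref{eq:visible} and \eqref{eq:poincare},
\[
\|A(\bm w^C)\bm x'-A(\bm w)\bm x\|\le9\tau\|\bm x\|,\qquad
\TV(\bm x'-\bm x)\le2n\theta\|D\bm x\|\le2n\theta\,\TV(\bm x).
\]
Then \eqref{eq:scale} and \eqref{eq:tau} give $\sqrt{\Phi(\bm x',\bm w^C)}\le(1+(n+2)\theta)\sqrt{\Phi^*}$. Take $\theta$ to be a small multiple of $\epsilon/n$ and use \eqref{eq:count}.

(ii) Put $\bm x_{\bm w}=A(\bm w)^{-1}\bm d$. Its entries are bounded by $\kappa n$. They are rational functions of $w_1,\dots,w_{p-1}$ of degree at most $n^2$, with common denominator $\det A(\bm w)\ne0$. Consider the polynomials
\[
\det A(\bm w)\big((\bm x_{\bm w})_i-t\big),\qquad w_j-l\theta,
\]
for all pixels $i$, thresholds $|t|\le\kappa n$, indices $j\le p$ and integers $0\le l\le1/\theta$. Discard those that vanish identically. In a fixed number of variables, cylindrical algebraic decomposition finds in polynomial time a rational point in each component of the set where none of the polynomials vanishes \cite[Chapter 11]{BPR}. Our list consists of those points that lie in $\Delta$.

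The point $\bm w$ lies in the closure of a component contained in $\Delta$. Let $\bm w'$ be its sample point, and set $\bm v=\bm x_{\bm w'}-\bm x_{\bm w}$ and $\bm e=\bm x-\bm x_{\bm w}$. Then
\[
\|A(\bm w')-A(\bm w)\|\le p\theta,\qquad|v_i|\le\theta|(\bm x_{\bm w})_i|+2\tau,\qquad\|\bm e\|\le\kappa\|A(\bm w)\bm x-\bm d\|.
\]
Let $\bm x'$ be the positive part of $\bm x+\bm v$. If $x_i+v_i<0$, then $0\le x_i<|v_i|$, and hence $|v_i|\le\theta(|v_i|+|e_i|)+2\tau$. It follows that $\|\bm x'-\bm x-\bm v\|\le2\theta\|\bm e\|+4n\tau$. Since $A(\bm w')(\bm x+\bm v)-\bm d=A(\bm w')\bm e$, we get
\[
\|A(\bm w')\bm x'-\bm d\|\le\big(1+(p+2)\kappa\theta\big)\|A(\bm w)\bm x-\bm d\|+4n\tau.
\]
By \eqref{eq:scale} and \eqref{eq:tau}, the last term adds at most $\theta\sqrt{\Phi^*}$ to $\sqrt\Phi$.

Next, $\bm v=A(\bm w')^{-1}(A(\bm w)-A(\bm w'))A(\bm w)^{-1}\bm d^\circ$. Taking the positive part does not increase TV, so \eqref{eq:poincare} and \eqref{eq:low} give
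\[
\TV(\bm x')\le\TV(\bm x)+3n\kappa^2p\theta\|\bm d^\circ\|\le\TV(\bm x)+6pn^2\kappa^2\theta\,\Phi^*.
\]
Take $\theta$ to be a small multiple of $\epsilon/(n\kappa)^2$.
\end{proof}

\section{Complexity lower bounds}
SETH \cite{IP} asserts that for every $\gamma>0$ there is a $k$ such that no deterministic algorithm decides satisfiability of $k$-CNF formulas in $v$ variables in time $O(2^{(1-\gamma)v})$.

\begin{theorem}\label{thm:lower}
For every $p\ge2$ there are centrally symmetric rational PSFs $\bm h_1,\dots,\bm h_p$, independent of $n$ and supported in a square of side $4^p+3$, with the following properties. The input is $(n,\bm d,\mu)$, with $\|\bm d\|_\infty\le1$ and $\mu\ge1$ written in binary, and boundary conditions are periodic.

{\rm(i)} It is NP-hard to decide whether $A(\bm w)\bm x=\bm d$ has a solution with $\bm x\ge0$ and $\bm w\in\Delta$. For every constant $C>0$, it is NP-hard to approximate \eqref{eq:model} within a factor $2^{n^C}$.

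{\rm(ii)} Assume SETH, and let $\gamma,C>0$. No deterministic algorithm approximates \eqref{eq:model} within a factor $n^C$ in time $O(\mu^{(p-1)/4-\gamma}L^C)$.

{\rm(iii)} For every $m\ge1$ there is an instance with $n=O(m^4)$ and $\mu=O(16^mm^{34})$ that has at least $2^{(p-1)m}$ local minimizers with pairwise distinct weights.
\end{theorem}

The proof has three parts. The PSFs share a $3\times3$ box factor, whose null space supplies free variables. The observed image then turns the constraint $\bm x\ge0$ into a prescribed linear system in those variables. Finally, the weights move the right-hand side of this system along a product of conics, and we choose the system to be solvable only at points that encode satisfying assignments.

\subsection{The point spread functions}
Put $q=2(p-1)$, $Q=2^{q+1}$ and $c=Q^{-6}$. Let $n$ be a multiple of $3Q$, and write $(a,b)$ for the pixel in column $a$ and row $b$.

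Let $B$ be the $3\times3$ moving average. Its symbol is $\frac19(1+2\cos\xi_1)(1+2\cos\xi_2)$. Hence $\ker B$ consists of the images
\begin{equation}\label{eq:null}
v(a,b)=f_a(b\bmod3)+g_b(a\bmod3),
\end{equation}
where all $f_a$ and $g_b$ are triples with sum zero. At a grid frequency $\xi\in[0,\pi]$ other than $2\pi/3$,
\[
|1+2\cos\xi|=4\sin(\xi/2+\pi/3)\,|\sin(\xi/2-\pi/3)|\ge4/n.
\]
So the nonzero singular values of $B$ are at least $n^{-2}$.

For $1\le i\le q$, let $\chi_i(a)=\pm1$ if $a\equiv\pm2^{i-1}\pmod{2^{i+1}}$, and $\chi_i(a)=0$ otherwise. These functions are $Q$-periodic, have disjoint supports and vanish at $a=0$. Define the image $E_i(a,b)=(-1)^b\chi_i(a)$. Since $\chi_i(a+2^i)=-\chi_i(a)$, its frequencies satisfy $\xi_2=\pi$ and $2^i\xi_1\equiv\pi\pmod{2\pi}$.

Let $T_i$ be the convolution with symbol
\[
\sin^2\!\Big(\frac{\xi_2}2\Big)\sin^2\!\big(2^{i-1}\xi_1\big)\sin^2\!\big(2^{i-1}(\xi_1-\xi_2)\big)\prod_{l=i+1}^q\cos^2\!\big(2^{l-1}\xi_1\big).
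\]
Its kernel is rational and centrally symmetric, is supported in $[-Q,Q]^2$, and has sum zero and $\ell^1$ norm at most one. The symbol shows that $T_iE_i=E_i$ and $T_iE_{i'}=0$ for $i'\ne i$. It also shows that $T_i$ annihilates every image of the form
\begin{equation}\label{eq:ridge}
\alpha_1(a)+\alpha_2(b)+\alpha_3(a+b).
\end{equation}

Let $U$ be the average over $[-Q,Q]^2$ with weights $\frac1{2Q}(\frac12,1,\dots,1,\frac12)$ in each direction. Its entries there are at least $1/(16Q^2)$, and $UE_i=0$. For $1\le j<p$ put $t_j(\bm w)=2(p-1)w_j-1$, and define
\[
K_0=\tfrac34I+\tfrac14U,\qquad
K(\bm w)=K_0+\tfrac34c\sum_{j=1}^{p-1}t_j(\bm w)(T_{2j-1}-T_{2j}),\qquad A(\bm w)=BK(\bm w).
\]
This is affine in $\bm w$, and we let $\bm h_j$ be its kernel at the $j$th vertex of $\Delta$.

On $\Delta$, the entries of $K(\bm w)-K_0$ have modulus at most $3p^2c\le1/(64Q^2)$. Thus $K(\bm w)-\frac34I$ has a nonnegative kernel of sum $\frac14$. It follows that the $\bm h_j$ are PSFs, supported in a square of side $2Q+3=4^p+3$, and that $\|K(\bm w)^{-1}\|\le2$. Moreover,
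\begin{equation}\label{eq:eig}
K(\bm w)E_i=\frac3{4y_i(\bm w)}E_i,\qquad
y_{2j-1}=\frac1{1+ct_j},\quad y_{2j}=\frac1{1-ct_j},
\end{equation}
and all the $y_i(\bm w)$ lie in $[\frac12,2]$.

\subsection{Embedding a linear system in an image}
A \emph{system of size $s$} is a list of linear equations and inequalities in some real unknowns and the \emph{inputs} $y_1,\dots,y_q$, with at most $s$ terms in total. Each term is either a rational constant in $[-1,1]$, or $\pm2^{-k}$ times an unknown or an input, where $0\le k\le s$. Terms may be repeated. An \emph{$\eta$-solution} violates each constraint by at most $\eta$.

\begin{lemma}\label{lem:embed}
From a system of size $s$ one can compute in polynomial time an integer $n=O(s^4)$, which does not depend on the values of the constants, and an image $\bm d$ with $\|\bm d\|_\infty\le1$. For every $\bm w\in\Delta$, with the inputs set to $y_i(\bm w)$, the following hold.

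{\rm(a)} If the system has a solution with all unknowns in $[-4,4]$, then $A(\bm w)\bm x=\bm d$ for some $\bm x\in[0,1]^{n^2}$.

{\rm(b)} If $\|A(\bm w)\bm x-\bm d\|\le\delta$ for some $\bm x\ge0$, then the system has an $O(s^{10}\delta)$-solution.
\end{lemma}
\begin{proof}
\emph{Step 1: short constraints.} Copy each input to a new unknown. Compute each term $2^{-k}u$ by a chain $u=u_1+u_1$, $u_1=u_2+u_2,\dots$, and split long sums by introducing partial sums. This leaves $O(s^2)$ constraints of the form
\[
\pm u\pm u'\pm u''+\lambda+\sigma y_i\ \ge0\ \text{ or }=0,\qquad|\lambda|\le1,\quad\sigma\in\{0,1\},
\]
where some unknowns may be missing. A solution bounded by $4$ extends to one bounded by $4s$. Errors are halved along a chain and added along a sum. Hence an $\eta$-solution of the new system gives an $O(s\eta)$-solution of the old one.

\emph{Step 2: three groups of variables.} For $\nu\in\{0,1,2\}$, let group $\nu$ contain a variable $o_\nu$, and two variables $u_\nu^\pm$ for every unknown $u$. Impose
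\[
o_0+o_1+o_2=0,\qquad u_\nu^++u_{\nu'}^-+o_{\nu''}=0\quad\text{for all permutations }(\nu,\nu',\nu'').
\]
In each constraint of Step 1, replace the three signed unknowns by their copies in groups $0$, $1$ and $2$, using $o_\nu$ for a missing one. Every constraint now reads
\begin{equation}\label{eq:tri}
z_0+z_1+z_2+\lambda+\sigma y_i\ \ge0\ \text{ or }=0,\qquad z_\nu\text{ in group }\nu.
\end{equation}
A solution from Step 1 gives a solution by setting $o_\nu=0$ and $u_\nu^\pm=\pm u$.

Conversely, take an $\eta$-solution and subtract $o_\nu$ from every variable of group $\nu$. The result is a $2\eta$-solution with $o_\nu=0$. In it, each $u_\nu^\pm$ is within $6\eta$ of $\pm u_0^+$. So we recover an $O(\eta)$-solution of the system from Step 1.

\emph{Step 3: the image.} Choose a sufficiently large multiple $J=O(s^2)$ of $3Q$. Give each variable $z$ of group $\nu$ its own even row $b(z)\in[0,J)$ with $b(z)\equiv\nu\pmod3$.

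Give each inequality \eqref{eq:tri} one column $a\equiv0\pmod3$, with \emph{label} $\Lambda_a=\lambda+\sigma y_i$. Give each equation three columns, with residues $0,1,2$ modulo $3$ and labels $\lambda+\sigma y_i$, $-\lambda-\sigma y_i$ and $0$, respectively. Number these columns $l=0,1,\dots$, and place the $l$th in $[2Jl,2Jl+J)$. Choose its residue modulo $Q$ so that
\[
\Lambda_a=\lambda_a+\sum_i\chi_i(a)y_i,
\]
where $\lambda_a$ is the constant part of the label. This is possible because $3$ and $Q$ are coprime. Let $n$ be $2J$ times the number of columns used. In each used column $a$, \emph{mark} the three pixels $(a,b(z_\nu))$ that belong to its constraint.

The sums $a+b$ of a used column and a used row are all distinct modulo $n$. Put $M=16s$, and let $\bm x^0$ be the image \eqref{eq:ridge} defined as follows. The function $\alpha_1$ is $0$ on used columns, $\alpha_2$ is $0$ on used rows, and $\alpha_3(a+b)=\lambda_a/3$ when $(a,b)$ is marked. All other values of the three functions are $M$. Set
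\[
\bm d=B\Big(K_0\bm x^0+\tfrac14\sum_iE_i\Big),\qquad
\bm x^{\bm w}=\bm x^0+\tfrac13\sum_iy_i(\bm w)E_i.
\]
Since $K(\bm w)\bm x^0=K_0\bm x^0$, \eqref{eq:eig} gives $A(\bm w)\bm x^{\bm w}=\bm d$ for every $\bm w\in\Delta$. The image $\bm x^{\bm w}$ equals $\Lambda_a/3$ at marked pixels, and lies in $[M-2,3M+1]$ at all others.

Let $\bm v$ be as in \eqref{eq:null}. The three marked pixels of a column lie in rows with distinct residues modulo $3$, so $f_a$ cancels from their sum. The sum of $\bm x^{\bm w}+\bm v$ over these pixels is therefore
\begin{equation}\label{eq:col}
S_a=\Lambda_a+\sum_{\nu=0}^2g_{b(z_\nu)}(a\bmod3).
\end{equation}

\emph{Step 4: proof of} (a). Take a solution of \eqref{eq:tri} bounded by $4s$. Put $g_{b(z)}=(z,-z,0)$, and $g_b=0$ on unused rows. Then $S_a\ge0$ for an inequality, and $S_a=0$ for all three columns of an equation. In each used column choose $f_a$ so that the three marked values all equal $S_a/3$. Put $f_a=0$ in the other columns. The entries of $f_a$ have modulus at most $8s+2$, so those of $\bm v$ have modulus at most $12s+2$. Hence $\bm x=\bm x^{\bm w}+\bm v$ satisfies $0\le\bm x\le4M$ and $A(\bm w)\bm x=\bm d$.

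\emph{Step 5: proof of} (b). The null space of $A(\bm w)$ is $\ker B$, and its nonzero singular values are at least $1/(2n^2)$. So $\bm x=\bm x^{\bm w}+\bm v+\bm e$ with $\bm v\in\ker B$ and $\|\bm e\|\le2n^2\delta$. As $\bm x\ge0$, every $S_a$ is at least $-3\|\bm e\|$.

Set $z=g_{b(z)}(0)$ for each variable $z$. By \eqref{eq:col}, every inequality \eqref{eq:tri} holds up to $3\|\bm e\|$. For an equation, the three numbers $S_a$ add up to zero, so the one with $a\equiv0\pmod3$ has modulus at most $6\|\bm e\|$. By Steps 1 and 2, the original system has an $O(sn^2\delta)$-solution.

Finally, divide $\bm d$ and all images by $4M$. Then $\|\bm d\|_\infty\le1$, because $A(\bm w)$ is an average, and the error in (b) becomes $O(sn^2M\delta)=O(s^{10}\delta)$.
\end{proof}

\subsection{Encoding a formula}
Let $F$ be a CNF formula of length $|F|$ in $(p-1)m$ Boolean variables, indexed by $1\le j<p$ and $1\le l\le m$. Fix $j$, and write $t=t_j(\bm w)$ and $\rho=1/(1-c^2t^2)\in[1,2]$. By \eqref{eq:eig},
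\[
\rho=\frac{y_{2j-1}+y_{2j}}2,\qquad\rho t=\frac{y_{2j}-y_{2j-1}}{2c},\qquad\rho t^2=\frac{\rho-1}{c^2}.
\]
These three quantities are affine in the inputs, so they may appear in a system.

For this $j$, introduce unknowns $P_l$ and $N_l$, $1\le l\le m$, which stand for the two literals of variable $(j,l)$. Abbreviate $X_{l-1}=P_l-N_l$ and $X_m=0$. Impose
\begin{align}
&0\le P_l,N_l\le2,\qquad X_0=\rho t,\qquad X_l=P_l+N_l-2^{-l}\rho\quad(1\le l\le m),\label{eq:fold}\\
&\sum_{l=1}^m\big(2^{1-l}(P_l+N_l)-4^{-l}\rho\big)\le\rho t^2.\label{eq:touch}
\end{align}
Do this for every $j$. For each clause, require the unknowns of its literals to have sum at least $2^{-m}$. The resulting system has size $s=O(m+|F|)$, and we take $s\ge2m+1$.

\begin{lemma}\label{lem:sat}
There is a constant $c_0>0$, depending only on $p$, such that the following hold.

{\rm(a)} If $F$ is satisfiable, the system has a solution for some $\bm w\in\Delta$. If $F$ has no clauses, it has a solution whenever every $t_j$ is an odd multiple of $2^{-m}$ in $(-1,1)$.

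{\rm(b)} If for some $\bm w\in\Delta$ the system has an $\eta$-solution with $\eta\le c_04^{-m}s^{-3}$, then $F$ is satisfiable and no $t_j(\bm w)$ is an even multiple of $2^{-m}$.
\end{lemma}
\begin{proof}
The equations in \eqref{eq:fold} give
\[
4P_lN_l=(P_l+N_l)^2-X_{l-1}^2=X_l^2-X_{l-1}^2+\rho\big(2^{1-l}(P_l+N_l)-4^{-l}\rho\big).
\]
Summing over $l$, we obtain
\begin{equation}\label{eq:id}
4\sum_{l=1}^mP_lN_l=\rho\Big[\sum_{l=1}^m\big(2^{1-l}(P_l+N_l)-4^{-l}\rho\big)-\rho t^2\Big].
\end{equation}

(a) Encode the truth values in block $j$ by signs $\sigma_l$, with $+1$ for true. Put $u_m=0$ and $u_{l-1}=\sigma_l(u_l+2^{-l})$. Downward induction shows that $|u_l|\le2^{-l}-2^{-m}$. Hence $u_{l-1}$ has sign $\sigma_l$ and modulus at least $2^{-m}$. The $2^m$ sign patterns give distinct values of $u_0$, and these are exactly the odd multiples of $2^{-m}$ in $(-1,1)$.

Choose $w_j$ so that $t_j=u_0$. Then $0<w_j<1/(p-1)$, so these choices determine a point of $\Delta$. Let $P_l$ and $N_l$ be the positive and negative parts of $\rho u_{l-1}$. Then \eqref{eq:fold} holds, and \eqref{eq:id} shows that \eqref{eq:touch} holds with equality. The unknown of each true literal is at least $2^{-m}$, so the constraint of every satisfied clause holds.

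(b) In an $\eta$-solution all quantities are bounded, so \eqref{eq:id} holds up to $O(m\eta)$. Each product $P_lN_l$ is at least $-3\eta$. By \eqref{eq:touch}, each is therefore at most $C_1m\eta$, for a constant $C_1$.

Call a literal \emph{large} if its unknown is at least $2^{-m}/(2s)$. Every clause contains a large literal. For small $c_0$ we have $C_1m\eta<4^{-m}/(4s^2)$, so the two literals of a variable are never both large. Making all large literals true satisfies $F$.

Also $|\min\{P_l,N_l\}|=O(\sqrt{m\eta})$, and hence $P_l+N_l=|X_{l-1}|+O(\sqrt{m\eta})$. Define $u_0=t$ and $u_l=|u_{l-1}|-2^{-l}$. Induction on \eqref{eq:fold} gives $|X_l-\rho u_l|=O((l+1)\sqrt{m\eta})$. Since $X_m=0$, we get $|u_m|<2^{-m}$ for small $c_0$. If $t$ were an even multiple of $2^{-m}$, then $u_m$ would be an odd multiple, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
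Apply Lemma~\ref{lem:embed} to the system built from $F$, and put $\delta_0=c_14^{-m}s^{-13}$ with a small rational constant $c_1>0$. If $F$ is satisfiable, some $\bm x\in[0,1]^{n^2}$ fits the data exactly, and so $\Phi^*\le2n^2$. If $F$ is not satisfiable, then $\|A(\bm w)\bm x-\bm d\|>\delta_0$ at every feasible point. For $G\ge1$ take
\begin{equation}\label{eq:mu}
\mu=\lceil8Gn^2\delta_0^{-2}\rceil=O(G\,16^ms^{34}).
\end{equation}
In the unsatisfiable case $\Phi^*>4Gn^2$. So an approximation within the factor $G$ decides $F$.

(i) Deciding whether an exact fit exists decides $F$. For $G=2^{n^C}$, the number $\mu$ has polynomial bit length, so the reduction to approximation is polynomial as well.

(ii) We may assume $\gamma<(p-1)/4$. Let $F$ be a $k$-CNF formula in $v$ variables without repeated clauses, and put $m=\lceil v/(p-1)\rceil$ and $G=n^C$. For fixed $k$, the numbers $s$, $n$ and $L$ are polynomial in $v$. By \eqref{eq:mu}, the supposed algorithm decides $F$ in time $2^{(1-4\gamma/(p-1))v}$ times a polynomial in $v$. The exponent does not depend on $k$, which contradicts SETH.

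(iii) Take no clauses and $G=1$, so that $s=O(m)$. In the coordinates $t_1,\dots,t_{p-1}$, divide $[-1,1]^{p-1}$ into $2^{(p-1)m}$ cubes of side $2^{1-m}$. They all lie in $\Delta$. At the center of each cube, $\min_{\bm x\ge0}\Phi\le2n^2$. On its boundary, Lemma~\ref{lem:sat}(b) gives $\Phi>4n^2$. Hence the minimum over each closed cube is attained at an interior $\bm w$, and this is a local minimizer of \eqref{eq:model}.
\end{proof}

The proof uses only that the regularizer is continuous, nonnegative, and at most $2n^2$ on $[0,1]^{n^2}$. Theorem~\ref{thm:lower} therefore also holds for the Tikhonov penalty $\|D\bm x\|^2$.

\subsection{Comparison method}
The natural benchmark for PAL fixes a list of weights and solves the convex image problem for each entry. The cells of PAL are chosen without looking at $\bm d$, and we require the same of the list.

\begin{proposition}\label{prop:frozen}
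For the PSFs of Theorem~\ref{thm:lower} there are $n$ and $c_2>0$, depending only on $p$, with the following property. Let $\mu\ge1$ and let $W\subset\Delta$ be finite. If
\[
\min_{\bm w\in W}\ \min_{\bm x\ge0}\Phi(\bm x,\bm w)\le2\Phi^*\qquad\text{for all $\bm d$ with }\|\bm d\|_\infty\le1,
\]
then $|W|\ge c_2\,\mu^{(p-1)/2}$.
\end{proposition}
\begin{proof}
For a rational $\bm w^*\in\Delta$, apply Lemma~\ref{lem:embed} to the system $y_i=y_i(\bm w^*)$, $1\le i\le q$. Its size and the resulting $n$ depend only on $p$, and $\Phi^*\le2n^2$. So some $\bm w\in W$ admits a nonnegative image with residual $O(\mu^{-1/2})$. By Lemma~\ref{lem:embed}(b) and \eqref{eq:eig}, $\|\bm w-\bm w^*\|=O(\mu^{-1/2})$. Thus balls of radius $O(\mu^{-1/2})$ around the points of $W$ cover $\Delta$. Comparing volumes gives the claim.
\end{proof}

\section{Conclusion}
For a fixed number $p$ of PSFs and periodic boundary conditions, nonnegative TV myopic deconvolution can be approximated globally in time $\mu^{(p-1)/4}$, up to polynomial factors. Under SETH this exponent is the best possible in the worst case. The hardness arises when the sign constraint acts on frequencies that the blur removes, and one unknown weight is enough to produce it. The linearization used in LAP, applied at suitable points, attains the exponent.

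These are worst-case results. The polynomial factors are large, and we have not tested PAL numerically. The hard PSFs are constructed for the proof, and we do not know whether the PSFs of a circular pupil are hard. Theorem~\ref{thm:upper} also shows that NP-hardness of approximation for fixed $p$ requires superpolynomial $\mu$, unless ${\rm P}={\rm NP}$. Finally, a global minimizer of \eqref{eq:model} need not have the true weights \cite{Levin,PF}, and that statistical question is separate from the one studied here.

\end{document}
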